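# The Radius of Universal Confidence Sets under Estimated Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely a confidence set can enclose the whole constraint set, or the whole solution set, of a problem with expected-value constraints. The integrands are bounded and Lipschitz on a convex subset of the unit ball of $\mathbb R^d$, a growth condition of order $\delta\ge1$ holds, and the sample size $n$ is at least a large multiple of $d$. For a fixed number of constraints, Vogel's relaxation method encloses the constraint set with a radius of order $(d/n)^{1/(2\delta)}$. We show that no method does better under these assumptions. For convex integrands, however, the best possible order is
$$n^{-1/(2\delta)}+(d/n)^{1/(\delta+1)},$$
both for the constraint set and, under Slater's condition, for the solution set. It is attained without knowledge of the growth or Slater constants. For $m$ constraints, our upper and lower bounds on the sample size differ only by a factor of order $\log(2\min\{m,d\})$ in one of two terms.

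Keywords: universal confidence sets, expected-value constraints, relaxation, minimax lower bounds

MSC: 90C15, 90C31, 62F25, 62C20

## 1 Introduction

A universal confidence set covers the constraint set or the solution set of an optimization problem with a prescribed probability at every sample size. Such sets go back to Pflug [11]. Vogel [13, 14] extended the approach to estimated constraints and to solution sets with more than one point. She uses two devices: a neighborhood of radius $\beta$ of the approximating set, and a relaxation of the defining inequalities by an amount $\kappa$. Both are calibrated by the uniform error of the estimated functions.

For sample means of Lipschitz functions on the unit ball of $\mathbb R^d$, the worst-case uniform error has order $\sqrt{d/n}$. Feldman [7] showed that convexity does not reduce it. Suppose the constraints grow like $c\,\mathrm{dist}^\delta$ outside the constraint set. For a fixed confidence level and a fixed number of constraints, the method of [13] then guarantees radius $r$ with about $d/(c^2r^{2\delta})$ observations.

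We determine how far this can be improved for small $c$ and $r$. For general Lipschitz integrands it cannot be improved, even if the true constraint functions are convex. For convex integrands the necessary and sufficient sample size has order
$$\frac1{c^2r^{2\delta}}+\frac d{c\,r^{\delta+1}}.$$
For the solution set, with growth of the objective and Slater margin $\sigma$, the same formula holds with $c\sigma$ in place of $c$. Thus the exponent $1/(2\delta)$ of [13] is optimal, but for $\delta>1$ the dimension moves to a term of lower order. Under quadratic growth the radius falls from $(d/n)^{1/4}$ to $n^{-1/4}+(d/n)^{1/3}$.

The improvement comes from using both devices together. Once a neighborhood of radius $\beta$ is taken, a relaxation of order $n^{-1/2}+d/(n\beta)$ suffices, and this can be far below the uniform error. The resulting sets need neither a growth function nor the intersection function $\nu$ of [13]. The number $m$ of constraints enters logarithmically. We do not know whether the logarithm in the dimension term can be removed.

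The closest finite-sample bounds for estimated convex constraints are those of Oliveira and Thompson [10]. They are localized to active level sets, but the entropy of these sets still multiplies $\kappa^{-2}$. Norton and Royset [9] enlarge a relaxed level set to obtain a confidence region for minimizers. Takatsu and Kuchibhotla [12] obtain dimension-agnostic coverage of each single solution, which is weaker than coverage of the whole set.

Closest in method is the work of Carmon, Livni and Yehudayoff [4]. For a known constraint set they show that $O(\varepsilon^{-2}+d\varepsilon^{-1}\log(1/\varepsilon))$ observations make every empirical minimizer $\varepsilon$-optimal. We use their splitting of a convex integrand into a tangent and a nonnegative remainder. Our lower bounds build on the spherical caps of [7], which were used there against empirical minimization and uniform convergence.

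Section 2 describes the model. Section 3 proves a concentration inequality and applies it to the constraint set. Section 4 treats the optimal value and the solution set. The examples of Section 5 give the lower bounds, and Theorem 5 collects the results.

## 2 Universal confidence sets and their radius

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $Q\subset B$ be a known nonempty compact convex set. We observe independent copies $Z_1,\dots,Z_n$ of a random element $Z$ with unknown distribution.

An *integrand* is a known function $h(x,z)$ with values in $[-1,1]$ that is measurable in $z$ and 1-Lipschitz in $x\in Q$. It is *convex* if it is convex in $x$ for every $z$. We write
$$h_0(x)=\mathrm Eh(x,Z),\qquad h_n(x)=\frac1n\sum_{i=1}^nh(x,Z_i).$$
Given integrands $f,g^1,\dots,g^m$ and $a\in\mathbb R^m$, put
$$\Gamma_0(a)=\{x\in Q:g_0^j(x)\le a_j\ \forall j\},\qquad \Gamma_n(a)=\{x\in Q:g_n^j(x)\le a_j\ \forall j\}.$$
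A scalar in the argument stands for the vector with equal components. The constraint set $\Gamma_0=\Gamma_0(0)$ is assumed nonempty. The problem
$$(P_0)\qquad\min_{x\in\Gamma_0}f_0(x)$$
has optimal value $\Phi_0$ and solution set $\Psi_0$. Open and closed neighborhoods of radius $r$ are denoted by $U_r$ and $\bar U_r$.

The following conditions, with $\delta\ge1$ and $c,\sigma\in(0,1]$, are needed only to bound the size of our confidence sets.

**(Gr-$g_0$)** $\ \max_jg_0^j(x)\ge c\,\mathrm{dist}(x,\Gamma_0)^\delta$ for all $x\in Q\setminus\Gamma_0$.

**(Gr-$f_0$)** $\ f_0(x)-\Phi_0\ge c\,\mathrm{dist}(x,\Psi_0)^\delta$ for all $x\in\Gamma_0$.

**(Sl)** There is $\hat x\in Q$ with $g_0^j(\hat x)\le-\sigma$ for all $j$.

Fix $\alpha\in(0,1/4]$. A random closed set $C_n$, computed from the sample, *encloses a set $A$ with radius $r$* if
$$P\{A\subset C_n\subset U_rA\}\ge1-\alpha.$$
Let $N_\Gamma$ be the least $n$ with the following property: for every $Q$ and all convex integrands $g^1,\dots,g^m$, some $C_n$ encloses $\Gamma_0$ with radius $r$ under every distribution that satisfies (Gr-$g_0$). Define $N_\Psi$ likewise for $\Psi_0$, with convex $f$ and with (Gr-$f_0$) and (Sl) in place of (Gr-$g_0$). Define $N'_\Gamma$ like $N_\Gamma$, but without convexity of the integrands.

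We abbreviate
$$\ell=\log\frac m\alpha,\qquad L=\lceil\log_2(2\min\{m,d\})\rceil,\qquad \rho_n(\beta)=\sqrt{\frac\ell n}+\frac{dL}{n\beta}.$$
Note that $\ell>1$ and $L\le2\ell$. The letter $C$ denotes numerical constants, and $C_\delta$ constants depending only on $\delta$. We have not tried to make them small.

If a function $R$ of the sample changes by at most $2/n$ when one observation is changed, the Efron–Stein and McDiarmid inequalities [3] give
$$\operatorname{Var}R\le1/n,\qquad P\{R>\mathrm ER+\sqrt{2u/n}\}\le e^{-u}\quad(u>0).\tag{1}$$

## 3 Approximation of the constraint set

We begin with a bound for Gaussian averages in which the dimension is multiplied by a Jensen gap. The proof chains mutual information as in [1], and compares a convex body with a shrunken copy as in [2]. The use of noisy observations to reduce a conditional covariance is borrowed from stochastic localization [6]. For the standard facts on mutual information see [5].

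**Lemma 1** *Let $S\subset T\subset B$ be compact convex sets with $T\subset2S-o$ for some $o\in S$. Let $Y$ be uniformly distributed on $S$, within its affine hull, and let $\bar x=\mathrm EY$. Let $h^1,\dots,h^n$ be convex 1-Lipschitz functions on $T$ with arithmetic mean $h$, and put*
$$q(x)=h(x)+\mathrm Eh(Y)-2h\Big(\frac{x+\bar x}2\Big).$$
*Let $\gamma$ be standard normal in $\mathbb R^n$ and $X$ a measurable function of $\gamma$ with values in $T$. With $\bar q=\mathrm Eq(X)$ and $\omega=\mathrm Eh(X)-\min_Th$,*
$$\mathrm E\,\frac1{\sqrt n}\sum_{i=1}^n\gamma_ih^i(X)\le C\sqrt{L+dL\bar q+d\,2^{-L}\omega}.$$

**Proof.** Extend each $h^i$ to $\mathbb R^d$ by $\inf_{y\in T}(h^i(y)+|x-y|)$ and mollify. This preserves convexity and the Lipschitz constant, and the uniform error on $T$ can be made arbitrarily small. So we may assume that the $h^i$ are smooth. Put $F=n^{-1/2}(h^1,\dots,h^n)$. Its Jacobian $F'$ has Frobenius norm at most 1.

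*Step 1: a filtration.* For integers $k\ge-L$ let
$$t_k=\frac{2^k}{1+2^k},\qquad X_k=t_kX+(1-t_k)Y_k.$$
The $Y_k$ are copies of $Y$, and the $\xi_k$ below are standard normal in $\mathbb R^n$. These vectors and $\gamma$ are mutually independent. Let $X_{-L-1}$ be a minimizer of $h$ on $T$, and let $\mathcal F_{-L-1}$ be the trivial $\sigma$-field. For $k\ge-L$ define
$$\mathcal G_k=\mathcal F_{k-1}\vee\sigma(X_k),\qquad\mathcal F_k=\mathcal G_k\vee\sigma(\Pi_k\gamma+\xi_k),$$
where $\Pi_k$ is the spectral projection of $\Sigma_k=\operatorname{Cov}(\gamma\mid\mathcal G_k)$ for the eigenvalues greater than 8. Put
$$\hat\gamma_k=\mathrm E(\gamma\mid\mathcal F_k),\qquad\hat X_k=\mathrm E(X\mid\mathcal F_k),\qquad\Delta_k=\hat\gamma_{k+1}-\hat\gamma_k.$$

Write $I(\mathcal F)$ for the mutual information between $\gamma$ and $\mathcal F$. Normal laws maximize entropy for a given covariance, so
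$$2I(\mathcal F)\ge\mathrm E|\mathrm E(\gamma\mid\mathcal F)|^2+\mathrm E\sum_i(\lambda_i-1-\log\lambda_i),\tag{2}$$
where the $\lambda_i$ are the eigenvalues of $\operatorname{Cov}(\gamma\mid\mathcal F)$.

Given $\gamma$ and $\mathcal F_{k-1}$, the point $X_k$ is uniform on a translate of $(1-t_k)S$. This translate lies in the fixed set $(1+t_k)S-t_ko$. Comparing volumes gives
$$I(\mathcal G_k)\le I(\mathcal F_{k-1})+d\log\frac{1+t_k}{1-t_k}=I(\mathcal F_{k-1})+d\log(1+2^{k+1}).$$
The observation $\Pi_k\gamma+\xi_k$ adds at most $\frac12\mathrm E\sum_{\lambda_i>8}\log(1+\lambda_i)$, where the $\lambda_i$ belong to $\Sigma_k$. For $\lambda\ge8$ we have $\log(1+\lambda)\le\frac12(\lambda-1-\log\lambda)$. Hence (2) yields $I(\mathcal F_k)\le\frac32I(\mathcal G_k)$.

The numbers $b_k=\min\{2^k,(7/4)^k\}$ satisfy $b_{k-1}\le\frac47b_k$ and $\log(1+2^{k+1})\le2b_k$. By induction $I(\mathcal F_k)\le21\,db_k$, and by (2)
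$$\mathrm E|\Delta_k|^2\le\mathrm E|\hat\gamma_{k+1}|^2\le42\,db_{k+1}.\tag{3}$$

The vector $\Pi_k(\Pi_k\gamma+\xi_k)+(\mathrm{Id}-\Pi_k)\mathrm E(\gamma\mid\mathcal G_k)$ is an $\mathcal F_k$-measurable predictor of $\gamma$. Given $\mathcal G_k$, its error has mean zero and covariance
$$\Pi_k+(\mathrm{Id}-\Pi_k)\Sigma_k(\mathrm{Id}-\Pi_k)\preceq8\,\mathrm{Id}.$$
The matrix $F'(X_k)$ is $\mathcal G_k$-measurable, and conditional expectations minimize the mean square error. Therefore
$$\mathrm E|F'(X_k)^T\Delta_k|^2\le\mathrm E|F'(X_k)^T(\gamma-\hat\gamma_k)|^2\le8.\tag{4}$$
This also holds for $k=-L-1$, where $X_k$ is deterministic.

*Step 2: decomposition.* We have
$$\mathrm E\langle\gamma-\hat\gamma_k,F(X)\rangle=\mathrm E\langle\gamma-\hat\gamma_k,F(X)-F(X_k)\rangle\to0\quad(k\to\infty).$$
Hence $\mathrm E\langle\gamma,F(X)\rangle=\sum_{k\ge-L-1}\mathrm E\langle\Delta_k,F(X)\rangle$. Let
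$$V_k=F(X)-F(X_k)-F'(X_k)(X-X_k).$$
Since $\Delta_k$ is $\mathcal F_{k+1}$-measurable and $\mathrm E(\Delta_k\mid\mathcal F_k)=0$,
$$\mathrm E\langle\Delta_k,F(X)\rangle=\mathrm E\langle F'(X_k)^T\Delta_k,\hat X_{k+1}-\hat X_k\rangle+\mathrm E\langle\Delta_k,V_k\rangle.\tag{5}$$
The numbers $\mathrm E|\hat X_{k+1}-\hat X_k|^2$ sum to at most 1. For $k\ge0$ they are also bounded by $\mathrm E|X-X_k|^2\le4^{1-k}$. By (4) and the Cauchy–Schwarz inequality, the first terms on the right of (5) sum to at most $\sqrt8(\sqrt{L+1}+4)$.

*Step 3: the remainders.* Each coordinate of $\sqrt n\,V_k$ lies in $[0,2|X-X_k|]$. Put
$$v_k=\mathrm E\big[h(X)-h(X_k)-\langle\nabla h(X_k),X-X_k\rangle\big].$$
Then $\mathrm E|V_k|^2\le4\min\{1,2^{-k}\}v_k$. Optimality of $X_{-L-1}$ gives $v_{-L-1}\le\omega$.

For the other indices consider the convex function $\phi(t)=\mathrm Eh(tX+(1-t)Y_0)$. Taylor's formula and Jensen's inequality give
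$$v_k=\phi(1)-\phi(t_k)-(1-t_k)\phi'(t_k)=\int_{t_k}^1(1-u)\phi''(u)\,du,$$
$$\int_0^1\min\{u,1-u\}\phi''(u)\,du=\phi(0)+\phi(1)-2\phi(\tfrac12)\le\bar q.$$
Thus $v_k\le\bar q$ for $k\ge0$. The inequality $t_k\le u$ means $2^k\le u/(1-u)$, so
$$(1-u)\sum_{k<0:\ t_k\le u}2^k\le2\min\{u,1-u\}.$$
Consequently $\sum_{-L\le k<0}2^kv_k\le2\bar q$. Together with (3) this gives
$$\sum_k\mathrm E\langle\Delta_k,V_k\rangle\le C\sqrt d\,\Big(\sqrt{2^{-L}\omega}+\sqrt{2L\bar q}+\sqrt{\bar q}\sum_{k\ge0}(7/8)^{k/2}\Big),$$
and the lemma follows. □

The next theorem bounds the sampling error of each constraint in terms of its slack. One center $o$ serves all constraints.

**Theorem 1 (Concentration Relative to the Slack)** *Let $g^1,\dots,g^m$ be convex integrands, $x_0\in S:=\Gamma_0(a)$ and $s_j=a_j-g_0^j$. There is a nonrandom point $o\in\frac13x_0+\frac23S$ such that, with probability at least $1-\alpha$,*
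$$|g_n^j(x)-g_0^j(x)|\le\beta\big(|s_j(x)|+s_j(x^o)\big)+K_1\rho_n(\beta)$$
*for all $j$, all $\beta\in(0,1]$ and all $x\in Q$ with $x^o:=(x+o)/2\in S$. Here $K_1\ge1$ is a numerical constant.*

**Proof.** Let $x_j$ maximize $s_j$ on $S$, let $x^*=\frac1m\sum_{j=1}^mx_j$, and let $\bar x$ be the centroid of $S$. Put
$$o=\tfrac13(x_0+\bar x+x^*),\qquad T=Q\cap(2S-o).$$
Fix $j$ and $\beta$, drop the index $j$, and define $p(x)=|s(x)|+s(x^o)$ on $T$.

For $x\in T$ let $\Theta$ be the convex hull of $x,x_0,\bar x,x^*$. By concavity, $s\ge-|s(x)|$ on $\Theta$. For every $v\in\Theta$ we can write $x^o=\frac16v+\frac56v'$ with $v'\in\Theta$, whence $s(v)\le6s(x^o)+5|s(x)|$. Also $v^o\in\Theta$. Therefore
$$|s|\le6p(x)\ \text{ and }\ p\le12p(x)\ \text{ on }\Theta,\qquad\max_Ss\le m\,s(x^*)\le6m\,p(x).\tag{6}$$

Let
$$R^\pm=\max_T\big(\pm(g_n-g_0)-\beta p\big),\qquad R=\max\{R^+,R^-,0\}.$$
We estimate the quantities of Lemma 1 for $h^i=g(\cdot,Z_i)$. On $T$ we have $|g_n-a|\le2p+R$. Since $p$ is concave on $S$, we have $\mathrm Ep(Y)\le p(\bar x)$. Hence (6) gives
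$$q(x)\le74\,p(x)+4R.\tag{7}$$
For $v\in T$ we have $s(v)\le2s(v^o)-s(o)\le2\max_Ss$, and so
$$a-g_n(v)\le s(v)+p(v)+R\le5\max_Ss+R.$$
By (6), $g_n(x)-\min_Tg_n\le32m\,p(x)+2R$. This difference is also at most 2. As $2^L\ge\min\{m,d\}$, we obtain
$$d\,2^{-L}\big(g_n(x)-\min_Tg_n\big)\le2+d\,(32\,p(x)+2R).\tag{8}$$

Symmetrization, followed by Jensen's inequality to pass from random signs to normal multipliers, gives
$$\mathrm ER^\pm\le\mathrm E\max_{x\in T}\Big(\frac{\sqrt{2\pi}}n\sum_i\gamma_ig(x,Z_i)-\beta p(x)\Big).$$
Let $X$ be a measurable maximizer and $\bar p=\mathrm Ep(X)$. Apply Lemma 1 conditionally on the sample, insert (7) and (8), and average. This yields
$$\mathrm ER^\pm\le C\sqrt{\frac{L+dL(\bar p+\mathrm ER)}n}-\beta\bar p\le C\rho_n(\beta)+\tfrac12\mathrm ER.$$
The variance bound in (1) gives $\mathrm ER\le\max\{\mathrm ER^+,\mathrm ER^-,0\}+2/\sqrt n$. Hence $\mathrm ER\le C\rho_n(\beta)$.

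Finally, let $\beta_i=2^{-i}\min\{1,dL/\sqrt{n\ell}\}$ for $i\ge0$, so that $\rho_n(\beta_i)\ge2^i\sqrt{\ell/n}$. Apply (1) with $u=\ell+i+1$ to every pair $(j,\beta_i)$. With probability at least $1-\alpha$ we get $R\le C\rho_n(\beta_i)$ for all pairs. For arbitrary $\beta\in(0,1]$ use the largest $\beta_i\le\beta$, which satisfies $\rho_n(\beta_i)\le2\rho_n(\beta)$. □

From now on let $\kappa_n(\beta)=48K_1\rho_n(\beta)$.

**Theorem 2 (Outer and Inner Approximation of the Constraint Set)** *Let the integrands be convex and $\Gamma_0(a)\ne\emptyset$.*

*(i) With probability at least $1-\alpha$,*
$$\Gamma_0(a)\subset\bar U_\beta\Gamma_n(a+\kappa_n(\beta))\quad\text{for all }\beta\in(0,1].$$

*(ii) For each $\beta\in(0,1]$, with probability at least $1-\alpha$,*
$$\Gamma_n(a)\subset\bar U_\beta\Gamma_0(a+\kappa_n(\beta)).$$

**Proof.** Put $b=\beta/4$ and $\eta=K_1\rho_n(b)$, so that $12\eta\le\kappa_n(\beta)$.

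(i) Apply Theorem 1 to $S=\Gamma_0(a)$. For $x\in S$ let $y=(1-b)x+bo$. Then $|x-y|\le\beta$. The point $y$ is a convex combination of $x$ and $y^o$ in which $y^o$ has weight $2b/(1+b)$. Hence $b\,s_j(y^o)\le\frac{1+b}2s_j(y)$, and
$$g_n^j(y)-a_j\le-s_j(y)+b\big(s_j(y)+s_j(y^o)\big)+\eta\le\tfrac{3b-1}2s_j(y)+\eta\le\eta.$$

(ii) Apply Theorem 1 to $S=\Gamma_0(a+12\eta)$ with $x_0\in\Gamma_0(a)$. Now $s_j=a_j+12\eta-g_0^j$, and $s_j(o)\ge4\eta$. The convex set $A=\Gamma_n(a+11\eta)$ contains $\Gamma_n(a)$. It also contains $o$, because
$$g_n^j(o)\le a_j+13\eta-(1-2b)s_j(o)\le a_j+11\eta.$$
If $y\in A$ and $y^o\in S$, Theorem 1 gives $s_j(y)\ge-b(|s_j(y)|+s_j(y^o))$. For either sign of $s_j(y)$ it follows that $(1-b)s_j(y)+b\,s_j(y^o)\ge0$. By concavity,
$$(1-b)y+by^o\in S.\tag{9}$$

Given $x\in A$, let $t^*$ be the largest $t\in[0,1]$ with $o+t(x-o)\in S$. It is positive because all $s_j(o)$ are positive. Apply (9) to $y=o+t(x-o)$ with $t=\min\{1,2t^*\}$. We get $(1-b/2)t\le t^*$, which excludes $t=2t^*$. So $t=1$ and $t^*\ge1-b/2$. Therefore $\mathrm{dist}(x,S)\le b\le\beta$. □

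**Corollary 2.1 (Confidence Set for the Constraint Set)** *For convex integrands, the set*
$$C_n=\bigcap_{\beta\in\{1,\frac12,\frac14,\dots\}}\bar U_\beta\Gamma_n(\kappa_n(\beta))$$
*contains $\Gamma_0$ with probability at least $1-\alpha$. If (Gr-$g_0$) holds, $0<r\le1$ and*
$$n\ge C_\delta\Big(\frac\ell{c^2r^{2\delta}}+\frac{dL}{c\,r^{\delta+1}}\Big),\tag{10}$$
*then $C_n\subset U_r\Gamma_0$ with probability at least $1-\alpha$.*

**Proof.** Coverage is Theorem 2(i). Choose a dyadic $\beta\in(r/8,r/4]$ and put $\kappa=\kappa_n(\beta)$. By (10), $2\kappa\le c(r/4)^\delta$. Theorem 2(ii) with $a=\kappa$ gives $C_n\subset\bar U_{2\beta}\Gamma_0(2\kappa)\subset\bar U_{3r/4}\Gamma_0$. □

## 4 Approximation of the optimal value and the solution set

As in [13], we treat $f_0\le\Phi_0$ as one more constraint. This requires an upper confidence bound for $\Phi_0$. Put
$$\eta_n=5\sqrt{\ell/n},\qquad\hat\Phi_n=\inf\{f_n(x):x\in\Gamma_n(-2\eta_n)\}+\eta_n,$$
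with $\inf\emptyset=+\infty$. The following proof uses the linear minorant argument of Guigues, Juditsky and Nemirovski [8].

**Theorem 3 (Upper Bound for the Optimal Value)** *For convex integrands, $P\{\Phi_0\le\hat\Phi_n\}\ge1-\alpha$. If moreover (Sl) holds and $3\eta_n\le\sigma$, then $P\{\hat\Phi_n\le\Phi_0+8\eta_n/\sigma\}\ge1-\alpha$.*

**Proof.** The maximum of $f_0-\Phi_0,g_0^1,\dots,g_0^m$ is nonnegative on $Q$. By the minimax theorem there are convex weights $\lambda_0,\dots,\lambda_m$ such that the integrand $h=\lambda_0f+\sum_j\lambda_jg^j$ satisfies $h_0\ge\lambda_0\Phi_0$ on $Q$.

Suppose first that $h$ is smooth in $x$, and let $y$ minimize $h_0$ on $Q$. Convexity and optimality give
$$\min_Qh_n\ge h_0(y)-|h_n(y)-h_0(y)|-2|\nabla h_n(y)-\nabla h_0(y)|.$$
Hence $\mathrm E\min_Qh_n\ge\min_Qh_0-3/\sqrt n$. Smoothing as in Lemma 1 extends this to all convex integrands.

By (1), $\min_Qh_n\ge\lambda_0\Phi_0-\eta_n$ with probability at least $1-\alpha$. On this event every $x\in\Gamma_n(-2\eta_n)$ satisfies
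$$\lambda_0\big(f_n(x)+\eta_n-\Phi_0\big)\ge(1-\lambda_0)\eta_n.$$
This forces $\lambda_0>0$ and $f_n(x)+\eta_n\ge\Phi_0$, which proves the first assertion.

For the second, move a point of $\Psi_0$ the fraction $3\eta_n/\sigma$ of the way to $\hat x$. The new point $x$ satisfies $g_0^j(x)\le-3\eta_n$ and $f_0(x)\le\Phi_0+6\eta_n/\sigma$. By (1) with $u=2\ell$, with probability at least $1-\alpha$ none of the $m+1$ sample means at $x$ exceeds its expectation by more than $\eta_n$. Then $x\in\Gamma_n(-2\eta_n)$ and $\hat\Phi_n\le f_0(x)+2\eta_n$. □

Passing from $m$ to $m+1$ at most doubles $\ell$ and $L$. So Theorem 2 applies to the system $f,g^1,\dots,g^m$ with $\kappa'_n(\beta)=2\kappa_n(\beta)$. Note that $\kappa'_n(\beta)\ge\eta_n$.

**Theorem 4 (Confidence Set for the Solution Set)** *For convex integrands, the set*
$$D_n=\bigcap_{\beta\in\{1,\frac12,\frac14,\dots\}}\bar U_\beta\big\{x\in\Gamma_n(\kappa'_n(\beta)):f_n(x)\le\hat\Phi_n+\kappa'_n(\beta)\big\}$$
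*contains $\Psi_0$ with probability at least $1-2\alpha$. If (Gr-$f_0$) and (Sl) hold, $0<r\le1$, and (10) holds with $c\sigma$ in place of $c$, then $D_n\subset U_r\Psi_0$ with probability at least $1-2\alpha$.*

**Proof.** Coverage follows from Theorem 3 and Theorem 2(i), with level $\Phi_0$ for $f$ and level 0 for the $g^j$.

Choose a dyadic $\beta\in(r/8,r/4]$ and put $\kappa=\kappa'_n(\beta)$. For $C_\delta$ large enough, $14\kappa\le c\sigma(r/8)^\delta$. Theorem 3 gives $\hat\Phi_n\le\Phi_0+8\kappa/\sigma$ with probability at least $1-\alpha$. Apply Theorem 2(ii) with level $\Phi_0+9\kappa/\sigma$ for $f$ and level $\kappa$ for the $g^j$. With probability at least $1-2\alpha$,
$$D_n\subset\bar U_{2\beta}\{x\in\Gamma_0(2\kappa):f_0(x)\le\Phi_0+10\kappa/\sigma\}.$$
Move a point of the set in braces the fraction $2\kappa/\sigma$ of the way to $\hat x$. It travels at most $4\kappa/\sigma\le r/8$. It arrives at a feasible point with objective value at most $\Phi_0+14\kappa/\sigma$. By (Gr-$f_0$), this point is within $r/8$ of $\Psi_0$. Hence $D_n\subset\bar U_{3r/4}\Psi_0$. □

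## 5 Examples

The following examples give lower bounds for every method, including methods that know $c$, $\delta$ and $\sigma$. They rest on a standard second moment argument.

**Lemma 2** *Let $P_1,\dots,P_M$ have densities $1+u_1,\dots,1+u_M$ with respect to $P_0$. Assume that the $u_i$ are orthogonal in $L^2(P_0)$ and have squared norm $\chi$. If an event $\mathcal E$ satisfies $P_0^n(\mathcal E)\le\alpha$ and $P_i^n(\mathcal E)\ge1-\alpha$ for all $i\ge1$, then*
$$n\ge\frac{\log(M/\alpha)}{4\chi}.$$

**Proof.** The density $\Lambda$ of $\frac1M\sum_{i\ge1}P_i^n$ has variance $((1+\chi)^n-1)/M$ under $P_0^n$. By the Cauchy–Schwarz inequality,
$$\tfrac12\le1-2\alpha\le\int_{\mathcal E}(\Lambda-1)\,dP_0^n\le\sqrt{\alpha(e^{n\chi}-1)/M}.$$
Thus $e^{n\chi}\ge1+M/(4\alpha)\ge(M/\alpha)^{1/4}$. □

In the first three examples $Q=B$, $r\le1/48$, and $\psi(\theta)=c\theta^\delta$ with $c\delta\le1/4$. The function $\psi$ is superadditive and $\frac14$-Lipschitz on $[0,1]$. All integrands in these examples are bounded by $3/4$ and are $\frac34$-Lipschitz, and the origin is always feasible.

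**Example 1.** For $z\in\{-1,1\}^m$ let
$$g^j(x,z)=\psi(|x|)-\psi(r)+z_j/2.$$
Let $P_0$ be uniform, and let $P_j$ have density $1+2\psi(r)z_j$. The constraint set is $rB$ under $P_0$ and $\{0\}$ under each $P_j$. Condition (Gr-$g_0$) holds by superadditivity.

Fix a point $x$ with $|x|=r$. If $C_n$ encloses $\Gamma_0$ with radius $r$, then Lemma 2 applies to $\mathcal E=\{x\notin C_n\}$ with $\chi=4\psi(r)^2$. Hence
$$n\ge\frac\ell{16\,c^2r^{2\delta}}.\tag{11}$$

**Example 2.** Here there is one constraint, which may be repeated $m$ times. Only rare observations carry information about the boundary of the constraint set.

As in [7], take a set $W$ of at least $e^{d/8}$ unit vectors with pairwise inner products at most $1/2$, and put $\varphi_w(x)=(\langle w,x\rangle-7/8)_+$. At each $x\in B$ at most one $\varphi_w(x)$ is nonzero, since $|w+w'|\le\sqrt3<7/4$ for $w\ne w'$. For $z\in\{0\}\cup\{-1,1\}^W$ define the convex integrand
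$$g(x,z)=\psi\big((|x|-\tfrac{15}{16})_+\big)+\tfrac14\mathbf 1_{\{z\ne0\}}\Big(\sum_{w\in W}(1+z_w)\varphi_w(x)-\tfrac1{16}\Big).$$

Let $\tau=2\psi(r)/r\le1/2$. Under $P_0$, let $Z=0$ with probability $1-\tau$, and let $Z$ be uniform on $\{-1,1\}^W$ otherwise. Let $P_w$ have density $1-48rz_w$. Under $P_w$,
$$g_0(x)=\psi\big((|x|-\tfrac{15}{16})_+\big)+\frac\tau4\Big(\sum_{w'\in W}\varphi_{w'}(x)-\tfrac1{16}-48r\varphi_w(x)\Big).\tag{12}$$
Under $P_0$ the term $48r\varphi_w$ is absent.

We check (Gr-$g_0$). In all cases $\frac{15}{16}B\subset\Gamma_0$, and the second summand of (12) is nondecreasing along rays from the origin. For $x\notin\Gamma_0$ let $y$ be the last point of the segment $[0,x]$ in $\Gamma_0$. Then $g_0(y)=0$ and $|y|\ge15/16$, so
$$g_0(x)\ge\psi(|x|-\tfrac{15}{16})-\psi(|y|-\tfrac{15}{16})\ge\psi(|x-y|)\ge\psi(\mathrm{dist}(x,\Gamma_0)).$$

Now let $x_w=(\frac{15}{16}+r)w$. Under $P_w$ this point is feasible, since $g_0(x_w)\le\psi(r)+\frac\tau4(r-3r)=0$. Under $P_0$ every feasible $x$ satisfies $\langle w,x\rangle\le15/16$, so $x_w\notin U_r\Gamma_0$.

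If $C_n$ encloses $\Gamma_0$ with radius $r$, then Lemma 2 applies to $\mathcal E=\{x_w\in C_n\text{ for some }w\}$ with $\chi=(48r)^2\tau=4608\,r\psi(r)$. Hence
$$n\ge\frac d{C\,c\,r^{\delta+1}}.\tag{13}$$

**Example 3.** We keep the true functions of Example 2 and give up convexity of the integrand. Let $G$ be the function $g_0$ of that example under $P_0$. For $z\in\{-1,1\}^W$ put
$$g(x,z)=G(x)+\tfrac14\sum_{w\in W}z_w\varphi_w(x).$$
Let $P_0$ be uniform, and let $P_w$ have density $1-48r\tau z_w$. The expectations are again given by (12), but now $\chi=(96\psi(r))^2$. Hence
$$n\ge\frac d{C\,c^2r^{2\delta}}.\tag{14}$$

**Example 4.** We turn each of these constraint sets into a solution set. Let $d\ge2$, $\sigma\le1/4$ and $c\le2^{-\delta}/\delta$. Take one of Examples 1–3 in dimension $d-1$, with $c'=2^\delta\sigma c$ in place of $c$, and call its constraint set $\Gamma'$. For $x=(u,y)\in B\subset\mathbb R^{d-1}\times\mathbb R$ consider
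$$\min|y|\quad\text{subject to}\quad\mathrm Eg^j(u,Z)-\sigma y\le0,\quad j=1,\dots,m.$$
The objective is known exactly, and the new integrands are 1-Lipschitz and bounded by 1. Condition (Sl) holds with $\hat x=(0,1)$, and $\Psi_0=\Gamma'\times\{0\}$.

A feasible point satisfies $c'\,\mathrm{dist}(u,\Gamma')^\delta\le\sigma|y|$. Therefore
$$c\,\mathrm{dist}(x,\Psi_0)^\delta\le c\,2^{\delta-1}\big(|y|+\mathrm{dist}(u,\Gamma')^\delta\big)\le|y|,$$
which is (Gr-$f_0$). If a random set encloses $\Psi_0$ with radius $r$, then its section at $y=0$ encloses $\Gamma'$ with radius $r$. So (11), (13) and, for nonconvex integrands, (14) hold for solution sets, with $c'$ and $d-1$ in place of $c$ and $d$.

We can now compare the upper and lower bounds. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\delta$.

**Theorem 5 (Necessary and Sufficient Sample Size)** *Let $d\ge2$, $m\ge1$, $\delta\ge1$, $0<c\le2^{-\delta-1}/\delta$, $0<r\le1/48$ and $\alpha,\sigma\in(0,1/4]$. For convex integrands,*
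$$\frac{\log(m/\alpha)}{c^2r^{2\delta}}+\frac d{c\,r^{\delta+1}}\ \lesssim\ N_\Gamma\ \lesssim\ \frac{\log(m/\alpha)}{c^2r^{2\delta}}+\frac{d\log(2\min\{m,d\})}{c\,r^{\delta+1}},$$
*and the same bounds hold for $N_\Psi$ with $c\sigma$ in place of $c$. Without convexity of the integrands,*
$$N'_\Gamma\asymp\frac{\log(m/\alpha)+d}{c^2r^{2\delta}}.$$

**Proof.** The lower bounds are (11), (13), (14) and Example 4. The upper bounds for convex integrands are Corollary 2.1 and Theorem 4, applied with $\alpha/4$.

For general integrands, Dudley's entropy bound [3] and (1) show that, with probability at least $1-\alpha$,
$$\max_j\max_Q|g_n^j-g_0^j|\le\kappa:=C\sqrt{(d+\ell)/n}.$$
On this event the relaxed set of [13] satisfies $\Gamma_0\subset\Gamma_n(\kappa)\subset\Gamma_0(2\kappa)$. The last set lies in $U_r\Gamma_0$ as soon as $2\kappa<cr^\delta$. □

Fix $m,\alpha,c,\sigma,\delta$ in these ranges and solve for $r$. For $n$ at least a large multiple of $d$, this gives the radii stated in the abstract. The examples also show that the relation between $\beta$ and $\kappa$ in Theorem 2 is optimal, apart from the factor $L$.

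**Corollary 5.1 (Neighborhood versus Relaxation)** *Let $0<4\kappa\le\beta\le1/144$ and $Q=B$. Suppose that for every system of $m$ convex integrands some random set $C_n$ satisfies*
$$P\{\Gamma_0\subset C_n\subset\bar U_\beta\Gamma_0(\kappa)\}\ge1-\alpha$$
*under every distribution with $\Gamma_0\ne\emptyset$. Then*
$$\kappa\ge\frac1C\Big(\sqrt{\frac\ell n}+\frac d{n\beta}\Big).$$

**Proof.** Use Examples 1 and 2 with $\delta=1$, $c=\kappa/\beta$ and $r=3\beta$. By (Gr-$g_0$), $\bar U_\beta\Gamma_0(\kappa)\subset\bar U_{2\beta}\Gamma_0\subset U_r\Gamma_0$. The assertion follows from (11) and (13). □

## References

[1] A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems* 31, 2018.

[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

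[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176:737–755, 2020.

[7] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *Advances in Neural Information Processing Systems* 29, 2016. arXiv:1608.04414.

[8] V. Guigues, A. Juditsky and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592.

[9] M. Norton and J. O. Royset. Diametrical risk minimization: theory and computations. arXiv:1910.10844.

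[10] R. I. Oliveira and P. Thompson. Sample average approximation with heavier tails I, II. arXiv:1705.00822 and arXiv:1711.04734.

[11] G. C. Pflug. Stochastic optimization and statistical inference. In: *Stochastic Programming* (A. Ruszczyński, A. Shapiro, eds.), Elsevier, 2003, 427–482.

[12] K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772.

[13] S. Vogel. Universal confidence sets for solutions of optimization problems. Preprint M 06/12, TU Ilmenau, 2006; *SIAM J. Optim.*, 19:1467–1488, 2008.

[14] S. Vogel. Universal confidence sets – estimation and relaxation. Preprint M 11/12, TU Ilmenau, 2011.
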